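# Information Provision with Unknown Cognitive Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who chooses which of $m$ product features to show to each of $T$ i.i.d. customers. The log-odds of a click are bounded. They equal a personalized linear score minus an overload curve evaluated at the total cognitive load of the page. The seller knows the revenue per click of every page, but not the customers' tastes, the loads of the features, or the curve. We determine the best exponent of $T$ in a regret bound that is polynomial in the dimensions. It is $1/2$ when loads are equal. With unknown loads, it is $3/5$ for curves with curvature bounded above and away from zero, $2/3$ for all convex curves, and $1$ for all nondecreasing curves. The $2/3$ lower bound uses revenue per click that depends on the page. With unit revenue, the other three exponents are unchanged and our policy runs in polynomial time. In that case we place the convex exponent between $3/5$ and $2/3$. The policy needs no identification or margin condition. It uses two-by-two factorial experiments to cover the $2^m$ pages with a small number of nearly linear models.

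**Keywords:** information overload, binary logit, cognitive load, dynamic learning, minimax regret.

## 1 Introduction

Each item on a product page has a value to the customer and a cost in attention. When the total demand on attention is high, adding useful content can reduce sales (Jacoby et al. 1974). Items also differ in how demanding they are: a logo, a photograph and a table of specifications impose different cognitive loads (Sweller 1988). A seller observes neither these loads nor the rate at which customers tire. She observes only clicks.

Keskin, Li and Li, hereafter KLL, formulate this learning problem with a logit model. They measure load by the *number* of displayed features and take the overload curve as known up to scale. Under a margin condition, their policy has regret of order $2^m\sqrt T\log T$. We ask whether overload can be learned when the loads and the curve are both unknown, and at what cost.

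### 1.1 Motivating Example

KLL report a field experiment with four versions of a page. The click rate was $21.43\%$ with no added content, $34.48\%$ with added text, $23.53\%$ with added graphics, and $20.37\%$ with both. On the log-odds scale, the interaction contrast is

$$\text{(text)}+\text{(graphics)}-\text{(neither)}-\text{(both)}\approx0.84 .$$

KLL calibrate a quadratic curve, counting text and graphics as one unit each. The same number is consistent with many other loads and curves.

Unequal loads change the problem. With equal loads, the click-maximizing page consists of the highest-scoring features (KLL, Proposition 1). With unequal loads, finding it includes the subset-sum problem, even for a quadratic curve. Nevertheless, we show that the interaction contrast above, applied to adaptively chosen splits of the features, is the only designed experiment the seller needs.

### 1.2 Our Setting

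We give each feature its own unknown load and let the curve be nonparametric. Customers are i.i.d., log-odds are bounded by a constant, and revenue per click is a known function of the page. Since a factor $2^m$ is prohibitive, we seek guarantees polynomial in the dimensions. Table 1 gives the best exponent of $T$ in such a guarantee.

**Table 1: Minimax regret exponents (Theorem 1)**

| Loads and unknown overload curve | Page-dependent revenue | Unit revenue |
|---|---|---|
| Equal loads, any nondecreasing curve | $1/2$ | $1/2$ |
| Unknown loads, curvature bounded above and away from zero | $3/5$ | $3/5$ |
| Unknown loads, any convex curve | $2/3$ | in $[3/5,\,2/3]$ |
| Unknown loads, any nondecreasing curve | $1$ | $1$ |

The first row follows from standard tools. The main work is in the two middle rows. Convexity alone makes overload learnable, without smoothness or identification of the loads. However, convexity does not restore $\sqrt T$ regret. The lower bounds in the third row hold even when the curve is *known* and all customers are identical.

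### 1.3 Related Literature

The closest work is KLL, whose model and factorial experiment we build on. To our knowledge, no earlier regret bound polynomial in $m$ covers unknown loads together with an unknown convex curve.

For noisy observations of a concave function on a convex set, $\sqrt T$ regret is attainable (Agarwal et al. 2013; see Lattimore 2021 for ridge functions). With a convex curve, our log-odds extend to a concave function on the solid cube, but the seller can only choose vertices. These log-odds are submodular. General submodular bandit algorithms compete with a fraction of the optimum (e.g., Nie et al. 2022), whereas we compete with the optimum itself. Oki and Sakaue (2024) compete with the optimum for gross-substitutes rewards, a property that unequal loads destroy. Han et al. (2021) study adversarial combinatorial bandits with a known link. In the single-index bandits of Kang et al. (2026), arms are drawn from a continuous density whose score is used to estimate the index; see also Dey et al. (2026) and Ma and Cai (2025). Our action set is fixed and discrete, and the index need not be identifiable.

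Several ingredients come from earlier work. Branching programs on prefixes are used to learn functions of halfspaces by Gopalan et al. (2012). Inferring many comparisons from a few appears in Kane et al. (2017). Our earning stage combines logistic confidence bounds (Filippi et al. 2010, Abbasi-Yadkori et al. 2011), a polyhedral relaxation (Dani et al. 2008), and elimination of misspecified models (Pacchiano et al. 2020). One lower bound uses the encoding of cliques as sums by Abboud et al. (2014), based on Behrend (1946). Another is a standard hypercube argument, as in Rigollet and Zeevi (2010).

## 2 Problem Formulation

In period $t$, the seller observes a customer vector $X_t$. These vectors are i.i.d. from an unknown distribution on the unit ball of $\mathbb R^n$. The case $n=0$ means identical customers. She chooses a *display* $S_t\subseteq[m]$ and observes a click $Y_t\in\{0,1\}$.

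Write $\bar x=(1,x)$, $\sigma(u)=1/(1+e^{-u})$ and $w(S)=\sum_{i\in S}w_i$. The click probability is $P(x,S)=\sigma(u(x,S))$, where

$$u(x,S)=\alpha\cdot\bar x+\sum_{i\in S}\Theta_i\cdot\bar x-g(w(S)). \tag{1}$$

The tastes $\alpha,\Theta_i$, the loads $w_i$ and the curve $g$ are unknown. KLL's model has $w_i=1/m$ and $g$ known up to scale.

**Assumption 1.** (BOUNDEDNESS) *The loads are positive and sum to one. For a known constant $L\ge3$, we have $\|\alpha\|+\sum_i\|\Theta_i\|\le L$. The curve $g:[0,1]\to[0,L]$ is continuous and nondecreasing, with $g(0)=0$.*

Thus $|u|\le3L$. Throughout, $T\ge2$, and $C,c$ denote positive constants depending only on $L$. We consider four classes of instances satisfying Assumption 1.

- The *equal-load* class has $w_i=1/m$.
- The *regular* class has $g\in C^2$ with $1/L\le g''\le L$.
- The *convex* class has $g$ convex.
- The *monotone* class has no further restriction.

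A click on display $S$ earns a known revenue $\rho(S)\in[0,1]$. *Unit revenue* means $\rho\equiv1$. A policy may be randomized, and it knows $T$ and the class. Its regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_S\rho(S)P(X_t,S)-\rho(S_t)P(X_t,S_t)\Big].$$

The *exponent* of a class is the infimum of the numbers $\gamma$ with the following property. There is a constant $A$ such that, for all $m,n,T,\rho$, some policy has $\mathrm{Reg}(T)\le A(m+n)^AT^\gamma$ on every instance in the class.

**Theorem 1.** (MINIMAX EXPONENTS) *The equal-load, regular, convex and monotone classes have exponents $1/2$, $3/5$, $2/3$ and $1$, respectively. Under unit revenue, the first, second and fourth are unchanged, and the third lies in $[3/5,2/3]$.*

This follows from Theorems 2 and 3 below, whose proofs are in the appendices.

## 3 Designing Cover-Then-Earn Policies

The policy first builds a collection of *cells*, which are families of displays. It then fits one linear model per cell. Let $d=(m+1)(n+1)$ and $z(x,S)=(1,\mathbf 1_S)\otimes\bar x\in\mathbb R^d$. Call a cell *$\xi$-linear* if some $\vartheta$ with $\|\vartheta\|\le6Lm$ satisfies

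$$|u(x,S)-\vartheta\cdot z(x,S)|\le\xi$$

for all $x$ and all $S$ in the cell. We will ensure that every display belongs to at least one such cell. Other cells may be badly misspecified.

### 3.1 Estimation

Let $\kappa=1/\sigma'(3L)$. Let $\tilde\sigma$ agree with $\sigma$ on $[-3L,3L]$ and continue with slope $1/\kappa$ outside. Given observations $(z_s,Y_s)_{s\le N}$, set $V=I+\sum_sz_sz_s^\top$ and choose any $\hat\vartheta$ with

$$\Big\|\hat\vartheta/\kappa+\sum_s\big(\tilde\sigma(\hat\vartheta\cdot z_s)-Y_s\big)z_s\Big\|\le1. \tag{2}$$

This is an approximate minimizer of a strongly convex penalized likelihood.

**Lemma 1.** (ESTIMATION ERROR) *Suppose each $z_s\in\mathbb R^d$ is chosen before $Y_s$ is observed, with $\|z_s\|^2\le2d$. Suppose $Y_s$ has conditional mean $\sigma(u_s)$, where $|u_s|\le3L$ and $|u_s-\vartheta\cdot z_s|\le\xi$. For a constant $C_1$ depending only on $L$, with probability at least $1-T^{-3}$,*

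$$\|\hat\vartheta-\vartheta\|_V\le\|\vartheta\|+C_1\big(\sqrt{d\log T}+\xi\sqrt N\big)\quad\text{for all }N\le T.$$

*Consequently, for any display $S$ and $0<a\le L$, the number $F(S)=\mathbb E\,u(X,S)$ can be measured to accuracy $a$ using $C(n+1)a^{-2}\log T$ customers, with failure probability at most $2T^{-3}$.*

### 3.2 Exploration

Let $g$ be convex and $m\ge2$. The interaction contrast of Section 1.1 is

$$\psi(S):=F(S)+F(S^c)-F(\emptyset)-F([m]).$$

Tastes cancel from this expression, leaving

$$\psi(S)=\Psi(w(S)),\qquad \Psi(\ell):=g(1)-g(\ell)-g(1-\ell).$$

The function $\Psi$ is concave, symmetric about $1/2$, zero at both endpoints, and at most $L$. Where $\Psi$ rises steeply, contrasts compare loads accurately. Where it is flat, $g$ is nearly linear and accurate loads are unnecessary.

We sort displays by load using a dynamic program with about $1/\varepsilon$ states, ignoring factors of $m$. Measuring every state to accuracy $\varepsilon$ would cost $\varepsilon^{-3}$ customers. Two devices reduce this to $\varepsilon^{-2}$. States are screened only as accurately as their number permits, and an ellipsoid infers almost all precise comparisons.

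Fix $\varepsilon\in(0,1]$ and put $\zeta=\varepsilon/(224m^2)$. Measure each $\psi(\{i\})$ to accuracy $\zeta$, and define

$$J_r=\{i\ne r:\hat\psi(\{i\})\le\hat\psi(\{r\})+2\zeta\}.$$

Run the following procedure for every *anchor* $r\in[m]$ and every *level* $\Delta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,L]$. We write $A+r$ for $A\cup\{r\}$.

**Procedure $\Pi(r,\Delta)$.** Put $\eta=2\zeta/\Delta$. Maintain an ellipsoid $E=\{\hat v+My:\|y\|\le1\}\subset\mathbb R^m$, initially the ball of radius $3\sqrt m$ about the origin. To *cut* $E$ is to apply the shallow-cut update stated in Appendix B. Start with the single representative $\emptyset$. For $i=1,\dots,m$:

1. The *candidates* are the current representatives $R$ and, if $i\in J_r$, the sets $R+i$.
2. For each candidate $A$, measure $\psi(A+r)-\psi(A)$ to accuracy $\Delta/2$. Call $A$ *live* if the estimate is at least $3\Delta/2$.
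3. While some $|\hat v_j|>3$, cut $E$ with the halfspace $\operatorname{sign}(\hat v_j)y_j\le3$.
4. Put the live candidates into buckets by the value of $\lfloor\hat v(A)/\eta\rfloor$. If a bucket contains $A,B$ with $\|M^\top(\mathbf 1_A-\mathbf 1_B)\|>6m\eta$, measure $\psi(A)$ and $\psi(B)$ to accuracy $\zeta$. Name them so that $\hat\psi(A)\le\hat\psi(B)$, cut with $y(A)-y(B)\le2\eta$, and return to step 3.
5. Choose one member of each bucket as its new representative.

The procedure routes every $A\subseteq J_r$ as follows. Start at $R_0=\emptyset$. At stage $i$, form the candidate $R_{i-1}\cup(A\cap\{i\})$. Reject if it is not live, and otherwise let $R_i$ be its representative. The displays $A+r$ with a common final representative form an *accepted class*. Those that are rejected form the *rejected class*.

The cells are the nonempty families of three types:

- **Type 1:** $\{\emptyset\}$ and $\{[m]\}$.
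- **Type 2:** each accepted class $\mathcal D$, and its reflection $\{S^c:S\in\mathcal D\}$.
- **Type 3:** $\{S\in\mathcal D:S^c\in\mathcal D'\}$, where $\mathcal D$ and $\mathcal D'$ are any classes of $\Pi(r,\varepsilon)$ and $\Pi(r',\varepsilon)$, with $r\ne r'$.

**Proposition 1.** (COVER) *Suppose $g$ is convex and all measurements have their stated accuracy. Exploration uses at most*

$$Cm^7(n+1)\,\varepsilon^{-2}\log^2(2m/\varepsilon)\log T$$

*customers and returns at most $C(m^4/\varepsilon+m^8)$ cells. Every display belongs to a $16m\varepsilon$-linear cell. In the regular class, every display belongs to a $C_2m^4\varepsilon^2$-linear cell, where $C_2=320^2L^3$.*

### 3.3 Earning

Each cell keeps its own $\hat\vartheta$ and $V$, computed from the $N$ periods assigned to it so far. Define

$$\beta_N=6Lm+C_1\big(\sqrt{d\log T}+\xi\sqrt N\big),\qquad B_N=N\xi+\beta_Nd\sqrt{2N\log(1+2N)}.$$

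With $z=z(x,S)$, the cell's optimistic click probability is

$$U(x,S)=\sigma\big(\hat\vartheta\cdot z+\beta_N\sqrt d\,\|V^{-1/2}z\|_\infty+\xi\big).$$

---

**Algorithm 1** (CTE policy: Cover, Then Earn)

**(Covering)**

- Equal loads: use the $m+1$ cells $\{S:|S|=k\}$, with $\xi=0$.
- Regular class: explore with $\varepsilon=T^{-1/5}$, and set $\xi=C_2m^4\varepsilon^2$.
- Convex class: explore with $\varepsilon=T^{-1/3}$, and set $\xi=16m\varepsilon$.

When $m=1$, use the equal-load option. Declare all cells active.

**(Earning)** In each remaining period:

1. Choose an active cell and a display $S_t$ in it to maximize $\rho(S_t)U(X_t,S_t)$. Call the chosen index $U_t$. Assign the period to that cell and update its estimate.
2. Retire the cell if, over its $N$ assigned periods, $\sum_s\rho(S_s)(U_s-Y_s)>B_N+2\sqrt{N\log T}$.

If no cell is active, display $\emptyset$.

---

**Theorem 2.** (REGRET) *Under Assumption 1, for every $\rho$, the CTE policy satisfies*

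$$\mathrm{Reg}(T)\le\begin{cases}Cm^{5/2}(n+1)^2\,T^{1/2}\log T&\text{in the equal-load class},\\ Cm^7(n+1)^2\,T^{3/5}\log^3T&\text{in the regular class},\\ Cm^7(n+1)^2\,T^{2/3}\log^3T&\text{in the convex class}.\end{cases}$$

*Under unit revenue, it uses a number of real-arithmetic operations polynomial in $m$, $n$ and $T$.*

## 4 Lower Bounds

A convex curve might appear to leave no room for hiding a good page. We show that it can hide one among superpolynomially many tied pages. The features are the vertices and edges of a graph, and the tied pages are its cliques. One clique is secretly preferred. On a clique sharing $s$ vertices with it, the extra value is proportional to $s^2$, and a quadratic arc of $g$ cancels this value exactly. The arc ends just before the overlap becomes complete, so only the hidden clique stands out.

**Theorem 3.** (LOWER BOUNDS) *For all sufficiently large $T$, each item below describes a family of instances on which every policy has at least the stated worst-case regret.*

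- **(a)** *Convex class, $n=0$, $m=O(\log^2T)$, with $g$ known and $\rho$ a quadratic polynomial in $\mathbf 1_S$ taking values in $[1/2,1]$: regret $cT^{2/3}/\log^3T$.*
- **(b)** *For any fixed $\omega>0$, convex class, $n=0$, $m\le(\log T)^{O_\omega(1)}$, with $g$ known and unit revenue: regret $T^{3/5-\omega}$.*
- **(c)** *Regular class, $n=1$, $m=O(\log T)$, with loads and tastes known and unit revenue: regret $cT^{3/5}$.*
- **(d)** *Monotone class, $n=0$, $m=O(\log T)$, with $g$ known and unit revenue: regret $cT/\log^2T$.*

The families, including their curves, depend on $T$. For equal loads, the case $m=1$ is already a two-armed Bernoulli bandit, whose minimax regret is of order $\sqrt T$ (Lattimore and Szepesvári 2020, Chapter 15). Since $m$ is at most polylogarithmic in $T$ in all these families, Theorem 1 follows.

## 5 Concluding Remark

Under bounded log-odds, a seller can learn what to show without knowing how demanding each feature is or how overload accumulates, provided that overload is convex. She cannot in general obtain a $\sqrt T$ guarantee with polynomial dependence on the number of features. Without convexity, no such guarantee has an exponent below one.

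We have not determined the exponent for arbitrary convex curves under unit revenue. Our polynomial factors are large and have not been optimized, and the constants grow exponentially with $L$. The results establish rates of learning, and a practical implementation would require further work.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abboud, A., Lewi, K., and Williams, R. (2014). Losing weight by gaining edges. *ESA*.

Agarwal, A., Foster, D. P., Hsu, D., Kakade, S. M., and Rakhlin, A. (2013). Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 23(1).

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32(12).

Dani, V., Hayes, T. P., and Kakade, S. M. (2008). Stochastic linear optimization under bandit feedback. *COLT*.

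Dey, D., Bhore, S., and Ghosh, A. (2026). Optimal regret for single index bandits. arXiv:2605.09454.

Filippi, S., Cappé, O., Garivier, A., and Szepesvári, C. (2010). Parametric bandits: The generalized linear case. *NeurIPS*.

Gopalan, P., Klivans, A., and Meka, R. (2012). Learning functions of halfspaces using prefix covers. *COLT*.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Han, Y., Wang, Y., and Chen, X. (2021). Adversarial combinatorial bandits with general non-linear reward functions. *ICML*.

Jacoby, J., Speller, D. E., and Kohn, C. A. (1974). Brand choice behavior as a function of information load. *Journal of Marketing Research*, 11(1).

Kane, D. M., Lovett, S., Moran, S., and Zhang, J. (2017). Active classification with comparison queries. *FOCS*.

Kang, Y., Liu, M., Yi, B., Lyu, J., Zhang, Z., Zhou, D., and Li, Y. (2026). Single index bandits: Generalized linear contextual bandits with unknown reward functions. *ICLR*.

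Keskin, N. B., Li, C., and Li, M. Information provision with information overload. Working paper.

Lattimore, T. (2021). Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Ma, W. and Cai, T. T. (2025). Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669.

Nie, G., Agarwal, M., Umrawal, A. K., Aggarwal, V., and Quinn, C. J. (2022). An explore-then-commit algorithm for submodular maximization under full-bandit feedback. *UAI*.

Oki, T. and Sakaue, S. (2024). No-regret M♮-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting. arXiv:2405.12439.

Pacchiano, A., Dann, C., Gentile, C., and Bartlett, P. (2020). Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.

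Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. *COLT*.

Sweller, J. (1988). Cognitive load during problem solving: Effects on learning. *Cognitive Science*, 12(2).

## Appendix A: Proof of Lemma 1

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). For predictable $z_s$ and conditionally centered noise $\nu_s\in[-1,1]$, with probability at least $1-T^{-3}$,

$$\Big\|\sum_{s\le N}\nu_sz_s\Big\|_{V_N^{-1}}^2\le\log\det V_N+6\log T\quad\text{for all }N.$$

Deterministically,

$$\sum_{s\le N}\min\{1,\|z_s\|_{V_{s-1}^{-1}}^2\}\le2\log\det V_N. \tag{3}$$

Here $\log\det V_N\le d\log(1+2N)$, by bounding the trace.

Put $e=\hat\vartheta-\vartheta$. Since $\tilde\sigma'\ge1/\kappa$,

$$\|e\|_V^2/\kappa\le e\cdot\Big[e/\kappa+\sum_s\big(\tilde\sigma(\hat\vartheta\cdot z_s)-\tilde\sigma(\vartheta\cdot z_s)\big)z_s\Big].$$

The bracket equals the vector in (2) plus

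$$-\vartheta/\kappa+\sum_s(Y_s-\sigma(u_s))z_s+\sum_s(\sigma(u_s)-\tilde\sigma(\vartheta\cdot z_s))z_s.$$

The coefficients in the last sum have magnitude at most $\xi$, so that sum has $V^{-1}$-norm at most $\xi\sqrt N$. The bracket therefore has $V^{-1}$-norm at most $1+\|\vartheta\|/\kappa+C\sqrt{d\log T}+\xi\sqrt N$. Cauchy–Schwarz gives the first claim.

To measure $F(S)$, show $S$ to $N$ customers and use $z_s=\bar X_s$. The model is exact, has dimension $n+1$, and has $\|\vartheta\|\le2L$. The estimate $N^{-1}\sum_s\hat\vartheta\cdot\bar X_s$ is within $\|e\|_V/\sqrt N$ of $N^{-1}\sum_su(X_s,S)$. Hoeffding's inequality completes the proof. ∎

## Appendix B: Proof of Proposition 1

The *span* of a cell is the interval $I=[\ell_-,\ell_+]$ between its smallest and largest loads. Write $\operatorname{osc}_I\Psi=\max_I\Psi-\min_I\Psi$. Reflection preserves both $|I|$ and this oscillation. We write $\Psi'$ for the right derivative. For an anchor $r$, put $\delta=w_r$.

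We use the shallow-cut lemma (Grötschel et al. 1988, Section 3.3). For $m\ge2$ and $q\neq0$, the set

$$E\cap\{y:q\cdot(y-\hat v)\le\|M^\top q\|/(2m)\}$$

lies in an explicitly computable ellipsoid of volume at most $e^{-1/(20m)}\operatorname{vol}(E)$. A cut with normal $q$ replaces $E$ by this ellipsoid.

**Step 1: Live sets.** If $i\ne r$ and $w_i\le\delta$, then $w_i\le\delta\le1-w_i$. Hence $\Psi(w_i)\le\Psi(\delta)$, and $i\in J_r$. In particular, every nonempty display has the form $A+r$ with $A\subseteq J_r$, where $r$ is its heaviest feature. Conversely,

$$\Psi(w_i)\le\Psi(\delta)+4\zeta\quad\text{for all }i\in J_r. \tag{4}$$

A candidate with $\psi(A+r)-\psi(A)\ge2\Delta$ is live. A live candidate has $\psi(A+r)-\psi(A)\ge\Delta$, so by concavity

$$\text{every chord of }\Psi\text{ on }[0,w(A)]\text{ has slope at least }\Delta/\delta. \tag{5}$$

Every feature $i$ in a live set has $w_i\le2\delta$. Otherwise (5) would give $\Psi(w_i)-\Psi(\delta)>\Delta>4\zeta$, contradicting (4).

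Define $v_i=\min\{w_i/\delta,2\}$. Then $v(A)=w(A)/\delta$ for all live $A$. By (5), every comparison in step 4 of the procedure correctly certifies

$$v(A)-v(B)\le2\zeta/\Delta=\eta.$$

**Step 2: Merging.** The cube $v+[-\eta/m,\eta/m]^m$ lies in the initial ball and satisfies every halfspace used for cutting. Both kinds of cut meet the condition of the shallow-cut lemma. In step 3, the halfspace excludes the center. In step 4, put $q=\mathbf 1_A-\mathbf 1_B$. Since $|q\cdot\hat v|<\eta$, the halfspace implies

$$q\cdot(y-\hat v)\le3\eta\le\|M^\top q\|/(2m).$$

Thus the cube stays inside $E$. Comparing volumes bounds the number of cuts in one run by $Cm^2\log(2m/\varepsilon)$.

When step 5 is reached, any two members of a bucket satisfy $|v(A)-v(B)|\le\eta+6m\eta\le7m\eta$. A route replaces its current set once per stage. Hence every candidate and representative at stage $i$ of the route of $A$ has load within

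$$\tau:=7m^2\eta\delta=\frac{\delta\varepsilon}{16\Delta}\le\frac\delta{16} \tag{6}$$

of $w(A\cap[i])$. In particular, an accepted class has span length at most $2\tau$.

**Step 3: Counting.** Since $|\hat v(A)|\le3m$, each stage has at most $6m/\eta+2\le Cm^3\Delta/\varepsilon$ representatives. Summing over anchors and levels gives $Cm^4/\varepsilon$ cells of type 2. At level $\varepsilon$ there are $Cm^4$ classes in total, giving $Cm^8$ cells of type 3.

Count customers in units of $(n+1)\log T$. Screening in one run costs at most

$$Cm\cdot\frac{m^3\Delta}{\varepsilon}\cdot\Delta^{-2}\le Cm^4\varepsilon^{-2}.$$

Its comparisons cost $Cm^2\log(2m/\varepsilon)\,\zeta^{-2}$. There are at most $Cm\log(2/\varepsilon)$ runs, and the singleton measurements cost $Cm\zeta^{-2}$. This proves the stated budget.

**Step 4: Displays covered by accepted classes.** Consider any $S=A+r$ with $A\subseteq J_r$ and $w(S)<1/2+\delta/8$. Define

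$$\ell_0=w(S)-\delta/2,\qquad \mu=\Psi'(\ell_0).$$

Then $\delta/2\le\ell_0<1/2-3\delta/8$, and $0\le\mu\delta\le2L$. The interval $[\ell_0,1-\ell_0]$ contains all points within $\delta/4$ of $w(S)$. On this interval, $\Psi\ge\Psi(\ell_0)$ and $\Psi$ is $\mu$-Lipschitz.

We claim that

$$\mu\delta\ge8\Delta\quad\Longrightarrow\quad S\text{ is accepted at level }\Delta. \tag{7}$$

By (6), each candidate on the route has load $\ell\le w(S)-\delta+\tau$. Thus $\ell\le\ell_0-7\delta/16$ and $\ell+\delta\le1-\ell_0$. It follows that

$$\Psi(\ell+\delta)-\Psi(\ell)\ge\Psi(\min\{\ell+\delta,\ell_0\})-\Psi(\ell)\ge7\mu\delta/16\ge2\Delta.$$

Every candidate on the route is therefore live, proving (7).

Now let $r$ be the heaviest feature of a nonempty display $S$, with ties broken by index. Call $S$ *tracked* if $w(S)<1/2+\delta/8$ and $S$ is accepted at some level with $\mu\delta<16\Delta$. By (6), the span of that accepted class lies in $[\ell_0,1-\ell_0]$, and

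$$\operatorname{osc}_I\Psi\le\mu|I|\le2\mu\tau\le2\varepsilon. \tag{8}$$

Suppose $w(S)<1/2+\delta/8$ and $\mu\delta\ge8\varepsilon$. Applying (7) at the largest level with $8\Delta\le\mu\delta$ shows that $S$ is tracked. So an untracked display satisfies one of the following:

- **(i)** $w(S)\ge1/2+\delta/8$;
- **(ii)** $w(S)<1/2+\delta/8$, $\mu\delta<8\varepsilon$, and $S$ is rejected at level $\varepsilon$.

In either case, every member $S_1$ of the class of $S$ in $\Pi(r,\varepsilon)$ satisfies

$$w(S_1)<1/2\quad\Longrightarrow\quad\Psi'(w(S_1))\le8\varepsilon/\delta. \tag{9}$$

Indeed, if the class is accepted, then (i) holds and (6) makes all its loads at least $1/2$. If the class is rejected, apply (7) to $S_1$ and use concavity.

**Step 5: The remaining displays.** The empty and full displays have their own cells. If $S$ or $S^c$ is tracked, (8) supplies a cell of type 2. Suppose neither is tracked. Let $r$ and $r'$ be the heaviest features of $S$ and $S^c$, and take the corresponding type 3 cell containing $S$. We show that

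$$\operatorname{osc}_I\Psi\le16m\varepsilon. \tag{10}$$

By exchanging $S$ and $S^c$ if necessary, assume $\Psi(\ell_-)\le\Psi(\ell_+)$. If $\ell_-\ge1/2$, then $\Psi$ is constant on $I$, and (10) holds.

Otherwise, let $\Phi(\ell)=\Psi(\min\{\ell,1/2\})$, a concave nondecreasing function on $[0,\infty)$. Let $S_-$ and $S_+$ be members with loads $\ell_-$ and $\ell_+$. Then

$$\operatorname{osc}_I\Psi=\Phi(\ell_+)-\Phi(\ell_-)\le\sum_{i\in S_+\setminus S_-}\big[\Phi(\ell_-+w_i)-\Phi(\ell_-)\big].$$

Each index in the sum belongs to $J_r$ and differs from $r$ and $r'$. One of $r,r'$ is a heaviest feature overall, so $w_i\le1/2$.

If $w_i\le2\delta$, then (9) bounds the summand by $16\varepsilon$. If $w_i>2\delta$, then $\ell_-\ge\delta$, concavity and (4) bound it by

$$\Phi(\delta+w_i)-\Phi(\delta)\le\frac{w_i}{w_i-\delta}\big(\Psi(w_i)-\Psi(\delta)\big)\le8\zeta.$$

This proves (10).

**Step 6: Regular curves.** Here $\Psi'(\ell)\ge(2/L)(1/2-\ell)$ for $\ell\le1/2$. Suppose $r$ is the heaviest feature of $S$ and $w(S)<1/2+\delta/8$. Since $\delta\ge w(S)/m$,

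$$1/2-\ell_0\ge\max\{1/2-w(S),\,3\delta/8\}\ge\frac3{32m}.$$

Thus $\mu\ge1/(6Lm)$. For a tracked display, (8) gives $|I|\le12Lm\varepsilon$.

For the cell in Step 5, we may reflect so that $w(S)\le1/2$. Case (ii) then gives $w(S)\le m\delta\le48Lm^2\varepsilon$. Since $\Psi'\ge1/(2L)$ on $[0,1/4]$, inequality (10) gives

$$\min\{\ell_+,1/4\}\le w(S)+32Lm\varepsilon\le80Lm^2\varepsilon.$$

As $\ell_+\le1$, in all cases the selected cell has $|I|\le320Lm^2\varepsilon$.

**Step 7: Linear models.** Let $\bar g$ be the chord of $g$ over $I$, with slope $\lambda\ge0$. Take $\lambda=0$ if $|I|=0$. The gap between $\Psi$ and its chord is the sum of two nonnegative terms: $\bar g-g$ and the analogous gap for $g(1-\cdot)$. Therefore

$$0\le\bar g-g\le\operatorname{osc}_I\Psi\quad\text{on }I.$$

In the regular class, also $\bar g-g\le L|I|^2$. Replacing $g$ by $\bar g$ in (1) gives a linear function of $z(x,S)$ with the claimed error.

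It remains to bound its coefficients. Write $\bar g(w(S))=g(\ell_-)+\lambda(w(S)-w(S_-))$. Features present in every member of the cell cancel. Any other feature $i$ satisfies $\ell_-+w_i\le1$, and we claim that $\lambda w_i\le2L$.

If $w_i\le2|I|$, the claim follows from $\lambda|I|\le L$. Otherwise, convexity gives

$$\lambda w_i/2\le g(\ell_-+w_i)-g(\ell_+)\le L.$$

The coefficient vector thus has norm at most $2L+4Lm\le6Lm$. ∎

## Appendix C: Proof of Theorem 2

We may assume $m\le T$. At most $T$ measurements are completed, so all are accurate except with probability $2T^{-2}$. If exploration exhausts the horizon, its budget in Proposition 1 already bounds the regret. Otherwise, condition on a successful exploration that returns $K$ cells. For equal loads, the cardinality cells are $0$-linear.

We show that the expected earning regret is at most

$$C\big(d^2\sqrt{KT}+d\xi T\big)\log T. \tag{11}$$

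This is trivial if $K>T$, so assume $K\le T$. Except with probability $CT^{-2}$, two statements hold simultaneously. First, Lemma 1 holds for every $\xi$-linear cell. Second, by the Azuma–Hoeffding inequality, for every cell and every $N$,

$$\Big|\sum_s\rho(S_s)\big(P(X_s,S_s)-Y_s\big)\Big|\le2\sqrt{N\log T}, \tag{12}$$

where the sum runs over the cell's first $N$ assigned periods.

In a $\xi$-linear cell, the inequalities $\|y\|_2\le\sqrt d\|y\|_\infty\le\sqrt d\|y\|_2$ give

$$0\le U(x,S)-P(x,S)\le\xi+\beta_N\sqrt d\,\min\{1,\|z\|_{V^{-1}}\}.$$

By (3) and Cauchy–Schwarz, these gaps sum to at most $B_N$ over the cell's first $N$ periods. Together with (12), this shows that a $\xi$-linear cell is never retired.

The best display for $X_t$ belongs to such a cell. Hence

$$\max_S\rho(S)P(X_t,S)\le\rho(S_t)U_t.$$

Now consider any cell, whether linear or not, that is used $N\ge1$ times. It was active before its last use. The retirement rule and (12) give

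$$\sum_s\rho(S_s)\big(U_s-P(X_s,S_s)\big)\le B_N+4\sqrt{N\log T}+1\le C\big(d^2\sqrt N+d\xi N\big)\log T.$$

Summing over cells proves (11). The failure events contribute $O(1)$. Substituting the values of $\varepsilon$, $\xi$ and $K$, and adding the exploration budget, gives the three regret bounds.

For computation, each cell is the set of source-to-sink paths in a layered graph of polynomial size. Its states are representatives and a rejection state, pairs of these for type 3, or counts for equal loads. For fixed $x$, the norm $\|V^{-1/2}z(x,S)\|_\infty$ is the maximum of $2d$ affine functions of $\mathbf 1_S$. Under unit revenue, maximizing $U$ over a cell therefore takes $2d$ longest-path computations in an acyclic graph. The ellipsoid updates and gradient descent for (2) also take polynomial time. ∎

## Appendix D: Proof of Theorem 3

We use two elementary bounds. The relative entropy between Bernoulli variables with log-odds $u$ and $u'$ is at most $(u-u')^2/8$. Also, $\sigma(a)\ge1/2+a/5$ for $0\le a\le1$.

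### The construction for (a) and (b)

Fix $k\ge2$ and a label set $\mathcal Y$ with at least two elements. There are three kinds of features:

- a *vertex* $(i,v)$ for every $i\in[k]$ and $v\in\mathcal Y$;
- an *edge* joining $(i,v)$ and $(j,v')$ for every $i<j$ and $v,v'\in\mathcal Y$;
- one *filler* feature.

For $y\in\mathcal Y^k$, the *clique* $S_y$ consists of the vertices $(i,y_i)$ and all edges among them. There are $N=|\mathcal Y|^k\ge4$ cliques, each with $k_*=k(k+1)/2$ features.

We will choose reference loads $w^0$ that give every clique the same load $b\le1/3$ and give the filler load at least $1/2$. Every clique will have $\rho=1$.

For $\epsilon>0$, put $h=2(k-1)\epsilon$ and $H=(k-1)h$. Let $g(\ell)=G(\ell-b)$, where

$$G(t)=\begin{cases}0,&t\le0,\\ t^2/(2H),&0\le t\le H,\\ t-H/2,&t\ge H.\end{cases}$$

This curve is convex and $1$-Lipschitz. The *reference instance* has $\alpha=-b/2$ and $\Theta_e=w_e^0/2$. With $t=w^0(S)-b$, its log-odds satisfy

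$$u^0(S)=t/2-G(t)\le H/2-|t|/2. \tag{13}$$

Every clique earns $1/2$ in this instance. We will arrange that, for some $\Gamma$,

$$k^2\epsilon\le\Gamma\le1/8,\qquad\epsilon^2T\le N,\qquad\text{every non-clique earns at most }1/2-\Gamma. \tag{14}$$

Given the first condition, $H\le2\Gamma$. By (13), the last condition then holds automatically for displays with $|t|\ge20\Gamma$.

*Instance $y$* modifies the reference instance as follows. Each vertex of $S_y$ gains load $h$ and value $\epsilon$. Each edge of $S_y$ gains value $2\epsilon$. The filler loses load $kh\le1/4$. All these instances satisfy Assumption 1, and

$$|u^y(S)-u^0(S)|\le k^2\epsilon+kh\le3k^2\epsilon\quad\text{for every }S.$$

If $y'$ agrees with $y$ in $s$ places, then $S_{y'}$ gains load $sh$ and value $\epsilon\big(s+2\binom s2\big)=\epsilon s^2$. We have $G(sh)=\epsilon s^2$ for $s\le k-1$, while $G(kh)=\epsilon(k^2-1)$. Hence

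$$u^y(S_{y'})=\epsilon\,\mathbf 1\{y'=y\}.$$

By (14), every display other than $S_y$ earns at most $1/2$ in instance $y$, and so incurs regret at least $\epsilon/5$.

Fix a policy, and let $M$ be its expected number of non-clique displays in the reference instance. If $9k^4\epsilon^2M>1$, its regret there is at least $\Gamma/(9k^4\epsilon^2)$.

Otherwise, choose a clique $S_y$ shown at most $T/N$ times in expectation in the reference instance. The relative entropy between the histories under that instance and instance $y$ is at most

$$\tfrac18\big(\epsilon^2T/N+9k^4\epsilon^2M\big)\le\tfrac14.$$

By Pinsker's inequality, $S_y$ is shown at most $T/N+T/\sqrt8\le2T/3$ times in expectation in instance $y$. In either case, some instance has

$$\mathrm{Reg}(T)\ge c\min\{T\epsilon,\ \Gamma/(k^4\epsilon^2)\}. \tag{15}$$

### Part (a)

Take $|\mathcal Y|=2$ and $k=\lceil\log_2T\rceil$, so that $m=2k^2+1$ and $N\ge T$. Give every non-filler feature load $1/(2m)$.

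Say that two features *conflict* if they assign different labels to the same index $i$. Put

$$\rho(S)=1-m^{-2}\,\#\{\text{conflicting pairs in }S\}.$$

Set $\Gamma=1/(40m^2)$ and $\epsilon=(k^8T)^{-1/3}$. The first two conditions of (14) hold for large $T$.

A display that contains the filler, or has size different from $k_*$, has $|t|\ge1/(2m)\ge20\Gamma$. Any other non-clique contains a conflict, because a conflict-free set without the filler is contained in a clique. By (13), such a display earns at most

$$(1-m^{-2})(1/2+H/8)\le1/2-\Gamma.$$

Thus (14) holds, and (15) gives regret at least $cT^{2/3}k^{-8/3}$.

### Part (b)

We now use loads in place of $\rho$ to separate cliques from other displays. Fix a large integer $p$. Put $q=k^p$ and $\mathcal Y=[q]^p$. Choose the least $k$ with $N=k^{p^2k}\ge T^{1/5}$. Then $N=T^{1/5+o(1)}$ and $m\le(\log T)^{O_p(1)}$.

Let $\phi(v)=(1,v,\|v\|^2)$. Give each non-filler feature an integer vector with $k$ blocks, each of length $p+3$:

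- A vertex $(i,v)$ has $(1,-(k-1)\phi(v))$ in block $i$.
- An edge has $(0,\phi(v))$ in block $i$ for each of its endpoints $(i,v)$.

All other blocks are zero. The vectors of any clique sum to the target that has $(1,0,\dots,0)$ in every block.

Conversely, suppose a set of non-filler features sums to this target. For each $i$, it contains exactly one vertex $(i,y_i)$ and exactly $k-1$ edges with an endpoint at index $i$. The labels $v$ of these endpoints satisfy

$$\sum\|v-y_i\|^2=\sum\|v\|^2-2y_i\cdot\sum v+(k-1)\|y_i\|^2=0.$$

The set is therefore $S_y$.

Encode these vectors linearly as integers in mixed radix. Use radix $2k^3pq^2$ for the squared-norm coordinates and $2k^3q$ for the others. Let $Q$ be the product of all radices, and let $\nu_e$ encode feature $e$. Then $|\nu_e|<Q$, and for $k\ge2p\ge6$,

$$Q\le k^{(p^2+12p)k}=N^{1+12/p}.$$

For a set of $k_*$ non-filler features, every coordinate of its sum minus the target is smaller in magnitude than the corresponding radix. Its encoded sum therefore equals that of a clique only if it is a clique.

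Give the non-filler features loads

$$w_e^0=\frac1{4m}\Big(1+\frac{\nu_e}{4mQ}\Big),$$

and assign the remaining load, at least $2/3$, to the filler. For a display without the filler,

$$4mt=|S|-k_*+\frac{\nu(S)-\nu(S_y)}{4mQ},$$

where the last term has magnitude at most $1/4$. Consequently, every non-clique has $|t|\ge1/(16m^2Q)$. This also holds for displays containing the filler.

Take $\Gamma=1/(320m^2Q)$ and $\epsilon=T^{-2/5}$. For large $p$ and $T$, condition (14) holds with unit revenue. Inequality (15) gives regret at least $T^{3/5-12/(5p)-o(1)}$. Choosing $p$ large in terms of $\omega$ proves (b).

### Part (c)

Let $K=2^{m-1}$ be the least power of two that is at least $T^{1/5}$. Put $h=1/(2K-1)$ and $w_i=2^{i-1}h$. The displays have the distinct loads $0,h,\dots,1$.

Let $X$ be uniform on the points $x_j=(4j+1)h-1$, for $0\le j<K$. Set $\alpha=0$ and $\Theta_i=w_i(2,1)$. For $s\in\{-1,1\}^K$, define

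$$g_s(\ell)=\ell+\ell^2+\frac{h^2}6\sum_js_j\,\chi(\ell/h-2j-1),\qquad\chi(t)=(1-t^2)_+^3.$$

The bumps have disjoint interiors, and $|\chi'|\le2$ and $|\chi''|\le6$. Hence $g_s$ is increasing and $1\le g_s''\le3$, so these instances are regular.

Without the bumps, the log-odds of customer $x_j$ are a constant minus $(\ell-(2j+\tfrac12)h)^2$. With the bumps, the best load is $(2j+1)h$ if $s_j=-1$ and $2jh$ if $s_j=1$. It beats every other load by at least $h^2/6$ in log-odds.

In each period, the display that the policy would show to $x_j$ thus defines a guess of $s_j$. A wrong guess costs at least $ch^2$ when that customer arrives.

Let $N_j$ count the displays with load $(2j+1)h$. Flipping $s_j$ changes the law of the history by relative entropy at most $h^4\,\mathbb E_sN_j/72$. Since $\sum_jN_j\le T$, Pinsker's and Jensen's inequalities bound the total variation distance, averaged over $j$ and $s$, by

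$$\sqrt{h^4T/(144K)}\le1/12.$$

The average probability of a wrong guess is therefore at least $11/24$ in every period. The average regret is at least $cTh^2\ge cT^{3/5}$.

### Part (d)

Let $m=2k$, where $k=\lceil\log_2(2T)\rceil$, and choose a hidden $k$-set $Z$ uniformly at random. Set

$$w_i=\frac1m\Big(1\pm\frac1{2m}\Big),$$

with the plus sign exactly on $Z$. Then $w(Z)=\ell^*:=1/2+1/(4m)$, and every other display has load at distance at least $m^{-2}$ from $\ell^*$.

Take $\alpha=0$, $\Theta_i=w_i$, and the strictly increasing curve

$$g(\ell)=\ell-\tfrac12\big(m^{-2}-|\ell-\ell^*|\big)_+ .$$

The log-odds are $1/(2m^2)$ at $Z$ and zero at every other display. Until $Z$ is shown, all clicks are fair coin flips. The policy therefore ever shows $Z$ with probability at most $T/\binom{2k}k\le1/2$. Its average regret is at least $T/(20m^2)$. ∎
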